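\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\Tm}{T_{\mathrm{mac}}}
\allowdisplaybreaks

\begin{document}
\title[Minimal Time for the Landau-Lifshitz-Bloch Equation]
{The Order of the Minimal Control Time for the Landau-Lifshitz-Bloch Equation in Strong Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least time in which a magnetic field of amplitude at most $U$, acting on the whole sample, steers the Landau-Lifshitz-Bloch equation above the Curie temperature to a target. For every smooth bounded domain of dimension at most three, every continuous $H^1$ initial state, every $L^2$ target and every positive tolerance, an explicit formula gives this time for large $U$, up to absolute multiplicative constants. In particular, erasing a uniform unit magnetization to tolerance $\delta$ at damping $\alpha$, with $\alpha+\delta\le 1/2$ and $U$ large, takes a time of order $U^{-1}\sqrt{\log(1/(\alpha+\delta))}$. Spatially uniform fields need a time of order $(\alpha U)^{-1}$. The gain comes from a cascade of nonlinear spin waves. For uniform initial and target states and $U$ above an explicit threshold, the same formula holds with zero tolerance on periodic samples that are not too small. For such data in sufficiently small samples, on the contrary, every time-optimal field is spatially uniform and bang-bang.
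\end{abstract}
\subjclass[2020]{35K59, 35Q60, 49J20, 93C20}
\keywords{Landau-Lifshitz-Bloch equation, Time-optimal control, Minimal switching time, Spin waves, Symmetry breaking}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Bloch (LLB) equation \cite{Gar} describes a ferromagnet at temperatures where the length of the magnetization is no longer constant. It is the standard continuum model for heat-assisted recording, in which a magnetic state is erased and a new one is written. A basic question is how fast this can be done with a field of given strength. A field turns the magnetization by precession, but it changes the length directly only through the damping, which is weak in many materials. Erasure therefore appears to be an intrinsically slow operation.

Above the Curie temperature the two damping parameters coincide. Let $\alpha\in(0,1]$ be their ratio to the gyromagnetic constant, and put $g(m)=(1+|m|^2)m$. On a smooth bounded domain $\Omega\subset\R^n$, $n=1,2,3$, the magnetization $m(x,t)\in\R^3$ in an applied field $u$ satisfies
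\begin{equation}\label{LLB}
\begin{cases}
m_t=(\alpha+m\times)\big(\Delta m-g(m)+u\big) &\text{in }\Omega\times(0,T),\\
\frac{\partial m}{\partial\eta}=0 &\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0 &\text{in }\Omega .
\end{cases}
\end{equation}
Here $(\alpha+m\times)H=\alpha H+m\times H$, and $\eta$ is the outer normal. For $\alpha=1$ this is the system studied by Patnaik and Sakthivel \cite{PS}. Where stated, $\Omega$ may also be the torus $\mathbb T^n_L=(\R/L\mathbb Z)^n$. We use the normalized norm $\|f\|^2=|\Omega|^{-1}\int_\Omega|f|^2dx$.

\medskip
\noindent\textbf{Minimal Time Problem.} Given a target $m_\Omega$, a tolerance $\delta\ge0$ and an amplitude $U>0$, set
\begin{equation}\label{TS}
T^*=\inf\big\{T:\ (m,u)\text{ solves \eqref{LLB} on }[0,T],\ \ |u|\le U\text{ a.e.},\ \ \|m(T)-m_\Omega\|\le\delta\big\}.
\end{equation}
When $m_0$ and $m_\Omega$ are constant vectors, $\Tm$ denotes the same infimum over pairs $(m,u)$ that do not depend on $x$. This is the minimal time of the \emph{macrospin} model, and $T^*\le\Tm$.

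Weak solutions of the LLB equation were constructed in \cite{Le}, and control problems on a fixed horizon were treated in \cite{GM,PS2}. Time-optimal control was introduced in \cite{PS}, with the target set of \eqref{TS} and a quadratic penalty on the field in place of the amplitude bound. Assuming that the target can be reached, and that the data are small if $n=3$, that paper proves the existence of an optimal control. Under further hypotheses it derives first- and second-order optimality conditions. It names the minimal switching time as a motivation, and it proposes macrospin reductions and the trade-off between time and tolerance for further study. It does not estimate the optimal time.

The quantitative results that we know concern the macrospin. For the Landau-Lifshitz equation, minimal times under an amplitude bound are analyzed in \cite{SW,CCFP}, and switching in small ellipsoids is studied in \cite{AB}. The reversal modes of an LLB macrospin are described in \cite{KHCN}. Beyond the macrospin, the computations of \cite{BKB} indicate that energy-optimal reversal of a Landau-Lifshitz nanowire ceases to be uniform when the wire is long. That spin waves can drain the uniform mode is a classical observation in physics \cite{Suhl}.

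\medskip
\noindent\textbf{Main Contributions of the Paper.} For general data, $\delta>0$ and large $U$, we determine $T^*$ up to absolute constants (Theorem \ref{T1}). No reachability or smallness hypothesis is needed. One might expect exchange to be negligible in a very strong field acting for a very short time. This is false. To erase a uniform state of length one, with $\alpha+\delta\le1/2$ and $U$ large, one needs
\[
T^*\asymp\frac1U\sqrt{\log\frac1{\alpha+\delta}}\,,\qquad\text{whereas}\qquad \Tm\asymp\frac1{\alpha U}.
\]
Here and below, $\asymp$ means equality up to absolute positive factors. For uniform data and $U$ above an explicit threshold, we prove two further results. The formula holds with $\delta=0$ on tori that are not too small (Theorem \ref{T2}). In small samples the macrospin is exactly optimal (Theorem \ref{T3}), which is a time-optimal counterpart of Brown's theorem on fine particles \cite{Br}.

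The lower bound localizes the Dirichlet quotient method of \cite{AN,BT}. For the upper bound we move the solution to higher and higher wave numbers, so that its amplitude decays like $e^{-ct^2}$. For linear equations this strategy goes back to Meshkov \cite{Me}; see \cite{KLP,Ro,KX} for recent developments. The linear constructions superpose Fourier modes, and this fails here. At amplitude $r$, a superposition creates a term $m\times\Delta m$ of order $r^2$, while the field supplies only a term of order $r$. In the natural units $r$ is exponentially large in the wave number. We therefore move along a family of \emph{exact} rotating waves of the Heisenberg equation $\bn_t=\bn\times\bn_{xx}$, and we use their fast translation to average the equation for $|m|$. These waves are the tangent fields of Kida's vortex filaments \cite{Ki}, and the family resembles the homotopies of elastic rods of Ivey and Singer \cite{IS}. We construct the family that we need directly.

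Section \ref{S2} contains the main results and some inequalities. The lower bounds are proved in Section \ref{S3} and the upper bounds in Section \ref{S4}. Section \ref{S5} compares the equation with the macrospin, and Section \ref{S6} lists open questions. The existence of solutions is proved in the Appendix.

\section{Main Results and Inequalities}\label{S2}

\subsection{Main Results}
By a \emph{solution} of \eqref{LLB} we mean a function
\[
m\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))\cap L^\infty(\Omega\times(0,T))
\]
that satisfies the system almost everywhere. Solutions exist globally by Lemma \ref{L-EX}. We do not use uniqueness.

For $p,q\in\R^3$ define $\ell_\alpha(p,q)=\big(\log\frac{\alpha+|p|}{\alpha+|q|}\big)_+$ and
\begin{equation}\label{TH}
\Theta_\alpha(p,q)=\frac{|q-p|}{\alpha+|p|}+\frac{(|q|-|p|)_+}{\alpha}
+\min\Big\{\frac{(|p|-|q|)_+}{\alpha},\ \sqrt{\ell_\alpha(p,q)}\Big\}.
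\end{equation}
The three terms account for turning, lengthening and shortening the magnetization. The function $\Theta_\alpha$ is continuous, and $\Theta_\alpha(p,q)=\Theta_1(p/\alpha,q/\alpha)$. For general data put
\[
\mathcal D=\inf\Big\{\esssup_{x\in\Omega}\Theta_\alpha\big(m_0(x),y(x)\big):\ y\in L^\infty(\Omega;\R^3),\ \|y-m_\Omega\|\le\delta\Big\}.
\]
Suppose that $m_0$ is bounded and $0<\delta<\|m_0-m_\Omega\|$. Then $\mathcal D<\infty$ because bounded functions are dense in $L^2$, and $\mathcal D>0$ because of the first term in \eqref{TH}.

\begin{Thm}[Minimal Time in Strong Fields]\label{T1}
There is an absolute constant $C_*$ with the following property. Let $\Omega\subset\R^n$, $n\le3$, be a smooth bounded domain and let $\alpha\in(0,1]$. Let $m_0\in H^1(\Omega)\cap C(\overline\Omega)$, $m_\Omega\in L^2(\Omega)$ and $0<\delta<\|m_0-m_\Omega\|$. Then
\[
\tfrac1{14}\,\mathcal D\le\liminf_{U\to\infty}UT^*\le\limsup_{U\to\infty}UT^*\le C_*\,\mathcal D .
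\]
\end{Thm}

The fields constructed for the upper bound steer every corresponding solution to the target set.

In the next two theorems the data are uniform and the amplitude is fixed. We assume
\begin{equation}\label{UN}
m_0\equiv p,\quad m_\Omega\equiv q,\quad p\ne q,\qquad U\ge10R(1+25R^2),\quad\text{where } R=\max\{|p|,|q|\}.
\end{equation}
The condition on $U$ says that $|g(y)|\le U/2$ for $|y|\le5R$.

\begin{Thm}[Exact Steering at Fixed Amplitude]\label{T2}
Assume \eqref{UN} and let $\delta=0$. On every smooth bounded domain and every torus,
\[
UT^*\ge\tfrac1{21}\,\Theta_\alpha(p,q).
\]
There is an absolute constant $C_*$ such that, if $\Omega=\mathbb T^n_L$ and $L\ge C_*\sqrt{\alpha/U}\,(1+\ell_\alpha(p,q))^{3/4}$, then
\[
UT^*\le C_*\,\Theta_\alpha(p,q).
\]
\end{Thm}

Let $\lambda_1$ be the first positive eigenvalue of $-\Delta$ on $\Omega$, with Neumann or periodic conditions.

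\begin{Thm}[Small Samples]\label{T3}
Assume \eqref{UN} and let $0\le\delta<|p-q|$. Let $\Omega$ be a smooth bounded domain or a torus such that
\begin{equation}\label{SM}
\lambda_1\ge\frac{32\,U(\alpha+5R)}{\alpha^2}.
\end{equation}
Then $T^*=\Tm$, and the infimum \eqref{TS} is attained. Every optimal pair $(m,u)$ is independent of $x$ and satisfies $|u|=U$ almost everywhere.
\end{Thm}

For $R=1$, the order $U/\alpha^2$ in \eqref{SM} cannot be lowered; see Remark \ref{R-SH}.

\begin{Cor}[Erasure]\label{COR}
Let $m_0\equiv p$ with $|p|=1$, let $m_\Omega\equiv0$, and let $\alpha+\delta\le1/2$. Then
\[
\Tm=\frac1\alpha\int_\delta^1\frac{ds}{U+s+s^3}.
\]
On the other hand, $T^*\asymp U^{-1}\sqrt{\log(1/(\alpha+\delta))}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Omega$ is a smooth bounded domain, $\delta>0$ and $U\ge U_0(\Omega,\alpha,\delta)$;
\item[(ii)] $\Omega=\mathbb T^n_L$, $\delta=0$, $U\ge260$ and $\alpha\le\alpha_0(L)$.
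\end{enumerate}
\end{Cor}

\subsection{Inequalities}
The following lemma is proved in the Appendix.

\begin{Lem}\label{L-EX}
Let $m_0\in H^1(\Omega)\cap L^\infty(\Omega)$ and $|u|\le U$. Then \eqref{LLB} has a solution on every interval $[0,T]$, and every solution satisfies $|m(x,t)|\le\|m_0\|_{L^\infty}+\alpha Ut$.
\end{Lem}

We often use the variables
\[
M(x,t)=\frac1\alpha\,m\Big(x,\frac tU\Big),\qquad V(x,t)=\frac{u-g(m)}{U}\Big(x,\frac tU\Big),\qquad\mu=\frac\alpha U,
\]
in which \eqref{LLB} becomes
\begin{equation}\label{FAST}
M_t=(1+M\times)(\mu\Delta M+V),\qquad M(0)=M_0:=m_0/\alpha .
\end{equation}
Fix $\alpha$, $m_0$ and $S_0>0$, and let $U\ge1$. On $[0,S_0]$, Lemma \ref{L-EX} shows that $M$ is bounded independently of $\mu$, and hence that $|V|\le1+O(\mu)$. Testing \eqref{FAST} with $-\mu\Delta M$ gives
\[
\frac{d}{dt}\,\mu\|\nabla M\|^2+\|\mu\Delta M\|^2\le\|(1+M\times)V\|^2 .
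\]
Consequently
\begin{equation}\label{AP}
\sup_{[0,S_0]}\big(\|M\|_{L^\infty}+\mu\|\nabla M\|^2\big)+\int_0^{S_0}\|M_t\|^2dt\le C,
\end{equation}
where $C$ does not depend on $\mu$, on the field or on the solution.

We write $[a]=\sqrt{1+|a|^2}$ for a number or a vector $a$.

\begin{Lem}\label{L-AL}
Let $p,q\in\R^3$ and $S\ge0$ satisfy
\[
|q-p|\le\sqrt2\,S[p],\qquad |q|\le|p|+S,\qquad [q]+S\ge e^{-S^2/4}[p].
\]
Then $\Theta_1(p,q)\le14S$.
\end{Lem}

\begin{proof}
Put $a=|p|$, $b=|q|$ and $\ell=\ell_1(p,q)$. The first term of $\Theta_1$ is at most $\sqrt2S$. If $b\ge a$, the other two add up to at most $S$. Let $b<a$. It suffices to show that $\min\{a-b,\sqrt\ell\}\le12S$.

If $a\le1$, then $a-b\le|q-p|\le2S$. If $a>1$, then
\[
[a]-[b]=\frac{a+b}{[a]+[b]}\,(a-b)\ge\frac{a-b}3 .
\]
By concavity of the logarithm, $\ell':=\log([a]/[b])\ge\log\big(1+\frac{a-b}{3(1+b)}\big)\ge\ell/3$. The third hypothesis gives $\ell'\le S^2/4+S/[b]$, so either $\ell'\le S^2/2$ or $\ell'\le2S/[b]$. In the first case $\sqrt\ell\le2S$. In the second case, if $\ell'\ge1$, then $\sqrt\ell\le\sqrt3\,\ell'\le4S$. If instead $\ell'<1$, then
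\[
a-b\le3[b](e^{\ell'}-1)\le6[b]\ell'\le12S.\qedhere
\]
\end{proof}

\section{Lower Bound for the Minimal Time}\label{S3}

Let $\varphi\in C^1(\overline\Omega)$ be nonnegative with $\int_\Omega\varphi=1$. Write $(f_1,f_2)_\varphi=\int_\Omega\varphi\,f_1\cdot f_2$, and let $\|\cdot\|_\varphi$ be the corresponding seminorm.

\begin{Lem}\label{L-LB}
Let $M$ solve \eqref{FAST} on $[0,S]$, where $S\le S_0$ and $|V|\le v$. For every $p\in\R^3$,
\begin{align}
\|M(S)-p\|_\varphi&\le\|M_0-p\|_\varphi+vS[p]+O(\mu^{1/4}),\label{LB1}\\
\big[\|M(S)\|_\varphi\big]+vS&\ge e^{-v^2S^2/4}\big[\|M_0\|_\varphi\big]-O(\mu^{1/2}).\label{LB2}
\end{align}
The implied constants do not depend on $\mu$, on the field or on the solution. The error terms vanish if $\varphi$ and $M_0$ are constant.
\end{Lem}

\begin{proof}
Each error term below comes from a derivative falling on $\varphi$ or from $\nabla M_0$, and is estimated by \eqref{AP}.

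\noindent\textbf{Step I: Displacement.} Put $Z=\mu\Delta M$ and $E=\mu\|\nabla M\|_\varphi^2$. Since $(M-p)\cdot(M\times X)=(M-p)\cdot(p\times X)$ for every vector $X$, integration by parts gives
\[
\frac12\frac d{dt}\|M-p\|^2_\varphi=\big(M-p,(1+p\times)(Z+V)\big)_\varphi
\le-E+v[p]\,\|M-p\|_\varphi+O(\sqrt\mu).
\]
The derivative of $(\|M-p\|_\varphi^2+\sqrt\mu)^{1/2}$ is therefore at most $v[p]+O(\mu^{1/4})$, which proves \eqref{LB1}. When $\varphi$ is constant, the added $\sqrt\mu$ may be replaced by an arbitrarily small number.

\noindent\textbf{Step II: Dirichlet quotient.} Put $F=(1+M\times)V$, $I=1+\|M\|_\varphi^2$ and $N=E/I$. Then $\|F\|_\varphi^2\le v^2I$. The precession term $M\times Z$ is pointwise orthogonal to both $M$ and $Z$. Hence
\[
\tfrac12I'=(Z+F,M)_\varphi,\qquad
\tfrac12E'=-(Z,Z+F)_\varphi+O(\sqrt\mu\,\|M_t\|),\qquad
-E=(Z,M)_\varphi+O(\sqrt\mu).
\]
Let $W=Z+F/2$. Up to an error $O(\sqrt\mu\,\|M_t\|)$, the quantity $\frac12I^2N'$ equals
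\[
-I\|W\|_\varphi^2+\tfrac14I\|F\|_\varphi^2+(W,M)_\varphi^2-\tfrac14(F,M)_\varphi^2 ,
\]
and this is at most $v^2I^2/4$ by the Cauchy-Schwarz inequality. Since $N(0)=O(\mu)$, we obtain
\[
N(t)\le\tfrac12v^2t+O(\sqrt\mu).
\]
Now $(F,M)_\varphi=(V,M)_\varphi\ge-v\sqrt I$, so
\[
(\sqrt I)'\ge-N\sqrt I-v-O(\sqrt\mu)\ge-\tfrac12v^2t\sqrt I-v-O(\sqrt\mu).
\]
Multiplying by $e^{v^2t^2/4}$ and integrating proves \eqref{LB2}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
Let $U_j\to\infty$, and let solutions $m_j$ reach the target set at times $T_j$ such that $S_j=U_jT_j\to S<\infty$. We must show that $\mathcal D\le14S$.

The final states $M_j(S_j)$ are bounded, but they may oscillate. Along a subsequence,
\[
M_j(S_j)\rightharpoonup\overline M,\qquad|M_j(S_j)|^2\rightharpoonup|\overline M|^2+\sigma^2\qquad\text{weakly-$*$ in }L^\infty(\Omega),
\]
for some bounded function $\sigma\ge0$. Choose a measurable unit vector $\bn(x)$ orthogonal to $\overline M(x)$ and to $m_\Omega(x)$, and set $Y=\overline M+\sigma\bn$. Expanding the squares gives
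\[
\|\alpha Y-m_\Omega\|^2=\lim_{j\to\infty}\|m_j(T_j)-m_\Omega\|^2\le\delta^2 .
\]
Thus $\alpha Y$ is a competitor in the definition of $\mathcal D$.

Let $x$ be a Lebesgue point of $\overline M$ and of $\sigma$. Apply Lemma \ref{L-LB} with $v=v_j\to1$, taking both $p=M_0(x)$ and $p=0$. Let $j\to\infty$, and then let $\varphi$ run through mollifiers concentrating at $x$. At the point $x$ we find
\[
\big(|\overline M-M_0|^2+\sigma^2\big)^{1/2}\le S[M_0],\qquad|Y|\le|M_0|+S,\qquad[Y]+S\ge e^{-S^2/4}[M_0].
\]
The first inequality implies $|Y-M_0|\le\sqrt2S[M_0]$. By Lemma \ref{L-AL}, $\Theta_\alpha(m_0,\alpha Y)=\Theta_1(M_0,Y)\le14S$ almost everywhere.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Suppose that $m(T)\equiv q$. Since $\Theta_\alpha(p,q)\le3R/\alpha$, we may assume that $UT\le4R/\alpha$. Then $|m|\le5R$ by Lemma \ref{L-EX}, and $|V|\le3/2$ by \eqref{UN}. Lemma \ref{L-LB} with constant $\varphi$ shows that $p/\alpha$ and $q/\alpha$ satisfy the hypotheses of Lemma \ref{L-AL} with $S=\frac32UT$. Hence $\Theta_\alpha(p,q)\le21UT$.
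\end{proof}

\section{Spin-Wave Cascade and Upper Bound}\label{S4}

\subsection{Model System}
We first work on the real line with
\begin{equation}\label{MOD}
M_t=(1+M\times)(M_{xx}+V).
\end{equation}
A \emph{path} is a continuous, piecewise $C^1$ map from a time interval to $C^2_b(\R;\R^3)$. Every path solves \eqref{MOD} for exactly one field $V$, because $1+M\times$ is invertible. The system is invariant under rotations of $\R^3$. In Subsections 4.1 and 4.2 all constants, including those in $O(\cdot)$, are absolute.

\begin{Pro}\label{P-ST}
There is a constant $C$ with the following property. Let $p,q\in\R^3$, $R=\max\{|p|,|q|\}$ and $L\ge C(1+\ell_1(p,q))^{3/4}$. Then there is an $L$-periodic path from the constant $p$ to the constant $q$, of duration at most $C\,\Theta_1(p,q)$, such that
\[
|V|\le1,\qquad|M|\le2R,\qquad|M_x|\le C(1+R)^2 .
\]
\end{Pro}

The proof is given at the end of the next subsection. To compute the field of a path, write $M=P\bn$ with $P>0$ and $|\bn|=1$. Then $(1+M\times)V=\mathcal R_1\bn+P\mathcal R_2$, where
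\begin{align*}
\mathcal R_1&=P_t-P_{xx}+|\bn_x|^2P,\\
\mathcal R_2&=\bn_t-(1+P\bn\times)\big(\bn_{xx}+|\bn_x|^2\bn+2P^{-1}P_x\bn_x\big)\ \perp\ \bn .
\end{align*}
The map $1+M\times$ fixes $\bn$ and multiplies lengths in the plane $\bn^\perp$ by $[P]\ge P$. Therefore
\begin{equation}\label{RES}
|V|\le|\mathcal R_1|+|\mathcal R_2|.
\end{equation}

Let $\mathsf R(\theta)$ be the rotation by the angle $\theta$ about $e_3$. A \emph{cone} with amplitude $r$, wave number $K$ and latitude $h$ is a state of the form
\[
r\,\mathsf R(Kx+\vartheta)\,(\cos h,0,\sin h),
\]
or a fixed rotation of such a state. It is uniform if $h=\pi/2$, and we call it a \emph{spiral} if $h=0$. Spirals with the same $r$ and $|K|$ are rotations of one another. The \emph{loss} of a path between two cones is $\log(r_{\rm initial}/r_{\rm final})$.

Prescribe $h(t)$, and let $r$ and $\vartheta$ solve $\dot r=-K^2r\cos^2h$ and $\dot\vartheta=-K^2r\sin h$. A direct computation gives $\mathcal R_1=0$ and $\mathcal R_2=(\dot h-K^2\sin h\cos h)\,\partial_h\bn$. For this path of cones,
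\begin{equation}\label{CONE}
|V|\le|\dot h|+K^2|\sin h\cos h|,\qquad\text{loss}=K^2\int\cos^2h\,dt,
\end{equation}
whatever the amplitude. Such paths cannot change the wave number of a spiral without first returning to a uniform state. The next subsection provides paths that can.

\subsection{Change of Wave Number}
For $2\pi$-periodic functions $\xi(y)$ and $h(y)$, put
\[
\mathcal N(\xi,h)=\big(\cos h\cos(y+\xi),\ \cos h\sin(y+\xi),\ \sin h\big),\qquad\nu_0=\mathcal N(0,0).
\]
For real parameters $\beta,\gamma,c,\epsilon$, define
\[
\be=(\sin\beta,0,\cos\beta),\qquad D=\partial_y-\gamma\epsilon^2\,\be\times,\qquad
\mathcal E(\nu)=\nu\times D^2\nu-\epsilon\,(c\,\nu_y+\be\times\nu).
\]
The zeros of $\mathcal E$ are profiles of travelling and rotating waves of the Heisenberg equation. We write $\langle\cdot\rangle$ for the mean over $y$.

\begin{Lem}\label{L-FAM}
For $\beta\in[0,\pi]$, $\gamma\in[3,4]$ and $|\epsilon|$ small, there are $c\in[1,6]$ and $\xi,h\in H^6(\R/2\pi\mathbb Z)$, depending smoothly on $(\beta,\gamma,\epsilon)$, such that $\nu=\mathcal N(\xi,h)$ satisfies $\mathcal E(\nu)=0$. Moreover,
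\[
\xi=-\epsilon\sin\beta\sin y+O(\epsilon^2),\qquad h=O(\epsilon)\qquad\text{in }H^6.
\]
If $\beta=0$ or $\beta=\pi$, then $\xi=0$ and $h$ is constant.
\end{Lem}

\begin{proof}
\textbf{Step I: Reduction to one equation.} For now let $\beta\in\R$ and $c\in[0,7]$ be free. For $\nu=\mathcal N(\xi,h)$, the vectors
\[
\bt=(-\sin(y+\xi),\cos(y+\xi),0),\qquad\bb=\nu\times\bt
\]
form an orthonormal basis of $\nu^\perp$, and this plane contains $\mathcal E(\nu)$.

Take $\xi$ odd and $h$ even. With $\Sigma=\operatorname{diag}(1,-1,1)$, we then have $\nu(-y)=\Sigma\nu(y)$. Since $\Sigma\be=\be$ and $\det\Sigma=-1$, it follows that $\mathcal E(-y)=-\Sigma\mathcal E(y)$. So $\mathcal E\cdot\bb$ is odd and $\mathcal E\cdot\bt$ is even. Consider the smooth map
\[
(\xi,h,B)\longmapsto\big(\mathcal E\cdot\bb,\ \mathcal E\cdot\bt-B\cos y\big)
\]
from $H^6_{\rm odd}\times\{h\in H^6_{\rm even}:\langle h\cos y\rangle=0\}\times\R$ to $H^4_{\rm odd}\times H^4_{\rm even}$. For $\epsilon=0$ it vanishes at the origin, and its derivative there is the isomorphism
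\begin{equation}\label{LIN}
(\xi,h,B)\longmapsto\big(\xi'',\ -h''-h-B\cos y\big).
\end{equation}
For $|\epsilon|$ small, uniformly in the other parameters, the implicit function theorem gives a unique small solution $(\xi,h,B)$ of
\begin{equation}\label{LS}
\mathcal E(\nu)=B\cos y\ \bt ,
\end{equation}
and this solution is smooth in all parameters. It remains to choose $c$ so that $B=0$.

\noindent\textbf{Step II: Expansion of $B$.} We have $c\,\nu_0'+\be\times\nu_0=(c+\cos\beta)\nu_0'+\sin\beta\sin y\ e_3$. By \eqref{LIN},
\[
\xi=-\epsilon\sin\beta\sin y+O(\epsilon^2),\qquad h=-\epsilon(c+\cos\beta)+O(\epsilon^2),\qquad B=O(\epsilon^2).
\]
Therefore
\[
\langle\nu\rangle=\epsilon\big(\tfrac12\sin\beta\ e_1-(c+\cos\beta)e_3\big)+O(\epsilon^2),\qquad
\langle\nu\times D\nu\rangle=e_3+O(\epsilon).
\]
Using $\nu\times D^2\nu=D(\nu\times D\nu)$, we obtain
\[
\langle\mathcal E(\nu)\rangle=-\gamma\epsilon^2\,\be\times\langle\nu\times D\nu\rangle-\epsilon\,\be\times\langle\nu\rangle
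=\epsilon^2\sin\beta\,\big(\gamma-c-\tfrac32\cos\beta\big)e_2+O(\epsilon^3).
\]
By \eqref{LS}, the second component of the left side is $B(\frac12+O(\epsilon))$. Hence
\begin{equation}\label{BIF}
B=2\epsilon^2\sin\beta\,\big(\gamma-c-\tfrac32\cos\beta\big)+O(\epsilon^3).
\end{equation}

\noindent\textbf{Step III: Choice of $c$.} If $\be=\pm e_3$, $\xi=0$ and $h$ is constant, then
\[
\mathcal E(\nu)=-\big((1\mp\gamma\epsilon^2)^2\sin h+\epsilon(c\pm1)\big)\cos h\ \bt .
\]
This vanishes for a constant $h=O(\epsilon)$. By uniqueness, this is the solution of \eqref{LS}, and so $B=0$ whenever $\sin\beta=0$. It follows that $B/(\epsilon^2\sin\beta)$ extends to a smooth function. By \eqref{BIF}, its value at $\epsilon=0$ is $2(\gamma-c-\frac32\cos\beta)$. A second application of the implicit function theorem gives a smooth zero $c=\gamma-\frac32\cos\beta+O(\epsilon)\in[1,6]$.
\end{proof}

The essential point of the next lemma is that the bound on $V$ does not depend on the amplitude.

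\begin{Lem}\label{L-STEP}
There are constants $K_*\ge10$ and $C$ with the following property. Let $k\ge K_*$, $\gamma\in[3,4]$ and $K^\pm=k\pm\gamma k^{-3}$. Take a spiral with one of the wave numbers $K^\pm$ and with amplitude $r_0\ge e^4k^4$. It can be joined to a spiral with the other wave number by a path of loss exactly $4$ and duration at most $5k^{-2}$, on which
\[
|V|\le C,\qquad|M|\le2r_0,\qquad|M_x|\le Ckr_0 .
\]
The path is $L$-periodic if $K^\pm\in\frac{4\pi}L\mathbb Z$.
\end{Lem}

\begin{proof}
Put $\epsilon=k^{-2}$. The main part of the path is parametrized by $s=k^2t\in[0,1]$.

\noindent\textbf{Step I: Construction.} Fix a smooth function $\beta:[0,1]\to[0,\pi]$ that equals $0$ near $s=0$ and $\pi$ near $s=1$. To lower the wave number, use $\pi-\beta$ instead. Let $\nu(y,s)=\mathcal N(\xi,h)$ and $c(s)$ be given by Lemma \ref{L-FAM} at $\beta(s)$. Write
\[
|D\nu|^2=\omega(s)+\epsilon G(y,s),\qquad\langle G\rangle=0 .
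\]
Then $\omega=1+O(\epsilon)$ and $G=-2\sin\beta\cos y+O(\epsilon)$. The function $G$ is smooth in $(s,\gamma,\epsilon)$ with values in $H^5$. Set
\[
\chi=\Big(\frac{4\sin\beta}{c}-\beta'\Big)\cos y ,
\]
and let $\rho_1,\rho_2$ be the periodic functions of mean zero that solve
\begin{equation}\label{RHO}
c\,\partial_y\rho_1=-G,\qquad
c\,\partial_y\rho_2=-\big(\partial_s\rho_1-\partial_y^2\rho_1+\rho_1+2\chi_y\big).
\end{equation}
They exist because both right sides have mean zero. Since $c\ge1$, the functions $\chi,\rho_1,\rho_2$ and their $s$-derivatives are $O(1)$ in $C^2$.

Let $r(s)$ solve $r_s=-\omega r$, and suppose that $r\ge\epsilon^{-2}$ on $[0,1]$. Define
\[
\rho=\rho_1+\frac{\rho_2}{\epsilon r},\qquad P=r+\rho,\qquad\widetilde\nu=\mathcal N\Big(\xi+\frac\chi r,\ h\Big).
\]
Let $Q=\exp(-\beta\,e_2\times)$, which is the rotation about $e_2$ taking $\be$ to $e_3$. Our path is
\begin{equation}\label{ANS}
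M(x,t)=P(y,s)\ \mathsf R\big(\vartheta(t)-\gamma k^{-3}x\big)\,Q\,\widetilde\nu(y,s),\qquad y=kx+\phi(t),
\end{equation}
where $\dot\phi=cr$ and $\dot\vartheta=r$. In the frame $\mathsf RQ$, the derivatives $\partial_x$ and $\epsilon\partial_t$ act on $\widetilde\nu$ as
\[
kD\qquad\text{and}\qquad\partial_s-\beta'e_2\times{}+\epsilon r\,(c\,\partial_y+\be\times),
\]
respectively.

\noindent\textbf{Step II: The radial residual.} We have
\[
\epsilon\mathcal R_1=P_s+\epsilon rc\,P_y-P_{yy}+|D\widetilde\nu|^2P .
\]
Since $\xi,h=O(\epsilon)$ and $1/r\le\epsilon^2$, Taylor's formula gives
\[
r|D\widetilde\nu|^2=r\omega+\epsilon rG+2\chi_y+O(\epsilon),\qquad\rho\,|D\widetilde\nu|^2=\rho_1+O(\epsilon).
\]
The function $\rho_2/(\epsilon r)$ and its $s$-derivative are $O(\epsilon)$ in $C^2$. Hence
\[
\epsilon\mathcal R_1=(r_s+\omega r)+\epsilon r\,(c\,\partial_y\rho_1+G)
+\big(c\,\partial_y\rho_2+\partial_s\rho_1-\partial_y^2\rho_1+\rho_1+2\chi_y\big)+O(\epsilon).
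\]
The three brackets vanish by the choice of $r$ and by \eqref{RHO}. Thus $\mathcal R_1=O(1)$.

\noindent\textbf{Step III: The tangential residual.} Put $\tau=D^2\widetilde\nu+|D\widetilde\nu|^2\widetilde\nu$. In the frame $\mathsf RQ$, the vector $\epsilon\mathcal R_2$ equals
\[
\Big(\widetilde\nu_s-(1+\rho\,\widetilde\nu\times)\tau-\frac{2\rho_y}{P}D\widetilde\nu\Big)
-\beta'e_2\times\widetilde\nu-r\,\mathcal E(\widetilde\nu)-2\rho_y\,\widetilde\nu\times D\widetilde\nu .
\]
The first bracket is $O(\epsilon)$, because $\widetilde\nu-\nu_0$ and $\widetilde\nu_s$ are $O(\epsilon)$ in $C^2$ and $\nu_0''+\nu_0=0$. Since $\mathcal E(\nu)=0$ exactly, Taylor's formula and \eqref{LIN} give
\[
r\,\mathcal E(\widetilde\nu)=\chi_{yy}\,e_3+O(\epsilon+1/r)=-\chi\,e_3+O(\epsilon).
\]
Furthermore,
\[
-e_2\times\widetilde\nu=\cos y\ e_3+O(\epsilon),\qquad
\widetilde\nu\times D\widetilde\nu=e_3+O(\epsilon),\qquad
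\rho_y=\frac{2\sin\beta}c\cos y+O(\epsilon).
\]
The last three terms therefore add up to
\[
\Big(\beta'\cos y+\chi-\frac{4\sin\beta}c\cos y\Big)e_3+O(\epsilon)=O(\epsilon).
\]
So $\mathcal R_2=O(1)$, and \eqref{RES} gives $|V|\le C$.

\noindent\textbf{Step IV: The endpoints.} Near $s=0$ and $s=1$ we have $\chi=G=\rho=\xi=0$, and $h=O(\epsilon)$ is constant. For $\beta=0$, the state \eqref{ANS} is a cone with wave number $K^-$. For $\beta=\pi$ we have $Q=\operatorname{diag}(-1,1,-1)$, and it is a cone with wave number $-K^+$.

Before the main part, we pass from the given spiral to the first cone by changing the latitude linearly during a time $\epsilon$. After the main part, we pass from the second cone to a spiral in the same way. The pieces are matched by rotation invariance, and $|V|\le C$ on the two new pieces by \eqref{CONE}. The total loss so far is $3+O(\epsilon)$. We then keep $h=0$ until the loss is $4$, which takes a time at most $2\epsilon$ if $K_*$ is large.

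Throughout, $r\ge e^{-4}r_0\ge\epsilon^{-2}$, as was assumed in Step I. The bounds on $M$ and $M_x$ follow from \eqref{ANS}. Finally, if $K^\pm\in\frac{4\pi}L\mathbb Z$, then $k$ and $\gamma k^{-3}$ lie in $\frac{2\pi}L\mathbb Z$, and the path is $L$-periodic.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-ST}]
It suffices to obtain $|V|\le C_0$ for some absolute $C_0\ge1$, because the path $M(x/\sqrt{C_0},t/C_0)$ then has a field bounded by $1$. Put $a=|p|$, $b=|q|$, $\ell=\ell_1(p,q)$ and
\[
r_*=(K_*+1)^4+29,\qquad\Lambda_*=(K_*+1)^2+8 .
\]
All wave numbers will lie in the lattice $\frac{4\pi}L\mathbb Z$. By the hypothesis on $L$, we may assume that its spacing satisfies
\begin{equation}\label{LAT}
4\pi/L\le(r_*+29\ell)^{-3/4}.
\end{equation}

\noindent\textbf{Step I: Uniform paths.} With $|V|\le1$, a uniform state of length $a$ can be turned through an angle $\theta$ in time $\theta a/[a]$, and its length can be changed at unit speed. If $\theta$ is the angle between $p$ and $q$, then $|p-q|\ge(a+b)\sin(\theta/2)\ge a\theta/\pi$. Turning therefore takes a time at most $\sqrt2\pi|p-q|/(1+a)$.

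It remains to show that, when $b<a$, the length can be reduced from $a$ to $b$ in time $C\sqrt\ell$, with the same initial and final direction.

\noindent\textbf{Step II: A loss $\Lambda\in(0,\Lambda_*]$ in time at most $\sqrt\Lambda$.} Put $S=\sqrt{\Lambda/\Lambda_*}\le1$. Choose $K$ in the lattice with $24\Lambda_*\le K^2S\le96\Lambda_*$. Consider the cones with
\[
h(t)=\frac\pi2-\kappa\min\{t,S-t\},\qquad 0\le t\le S,\quad\kappa\in[0,1].
\]
This path starts and ends at uniform states with the same direction. By \eqref{CONE}, its loss is $0$ for $\kappa=0$ and at least $K^2S^3/24\ge\Lambda$ for $\kappa=1$. So some $\kappa$ gives the loss $\Lambda$. Moreover, $|V|\le1+K^2S/2\le C$ and $|M_x|\le KS|M|\le C|M|$.

\noindent\textbf{Step III: A large loss.} Suppose that $b'\ge r_*$ and that $\Lambda=\log(a/b')$ satisfies $\Lambda_*<\Lambda\le2\ell$. We reduce the length from $a$ to $b'$ in time $C\sqrt\Lambda$.

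Choose $K_0\in[K_*,K_*+1]$ in the lattice and let $J=\lfloor(\Lambda-K_0^2)/8\rfloor$, so that $1\le J\le\ell$. Choose lattice points $K_1,\dots,K_J$ successively, with
\[
6K_{j-1}^{-3}\le K_j-K_{j-1}\le7K_{j-1}^{-3}.
\]
These inequalities imply $24\le K_j^4-K_{j-1}^4\le29$. Hence $K_j^4\le r_*+29\ell$, and \eqref{LAT} makes each choice possible. With $k_j=(K_{j-1}+K_j)/2$, we have
\[
\tfrac12k_j^3(K_j-K_{j-1})\in[3,4],\qquad24j\le k_j^4\le jr_* .
\]
Now follow four paths in succession.
\begin{enumerate}
\item Open the uniform state into a spiral of wave number $K_0$, by lowering $h$ linearly from $\pi/2$ to $0$ in unit time. The loss is $K_0^2/2$.
\item Use Lemma \ref{L-STEP} to pass through $K_1,\dots,K_J$, and then back through $K_{J-1},\dots,K_0$. The loss is $8J$.
\item Close the spiral to a uniform state in unit time, again with loss $K_0^2/2$.
\item Produce the remaining loss, which is less than $8$, by Step II. Then restore the direction, in a time at most $\pi$.
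\end{enumerate}
Each passage between $K_{j-1}$ and $K_j$ is followed by at least $j-1$ further passages. Its final amplitude is therefore at least $e^{4(j-1)}b'\ge jr_*\ge k_j^4$, as Lemma \ref{L-STEP} requires. The field is bounded throughout, and the total duration is at most
\[
3+\pi+10\sum_{j=1}^J(24j)^{-1/2}\le C\sqrt\Lambda .
\]

\noindent\textbf{Step IV: Conclusion.} Let $b'=\min\{a,\max\{b,r_*\}\}$. If $b'<a$, then $b'\ge r_*\ge1$ and
\[
\log\frac a{b'}\le2\log\frac{1+a}{1+b'}\le2\ell .
\]
So Step II or Step III reduces the length from $a$ to $b'$ in time $C\sqrt\ell$. If $b<b'$, then $b'\le r_*$, and a uniform path reduces the length from $b'$ to $b$ in time
\[
b'-b\le(1+r_*)\log\frac{1+b'}{1+b}\le C\min\{\ell,1\}\le C\sqrt\ell .
\]
The bounds on $M$ and $M_x$ hold on each piece, since $k_j\le C(1+\ell)^{1/4}\le C(1+R)$.
\end{proof}

\subsection{Upper Bound for the Minimal Time}

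\begin{proof}[Proof of the upper bound in Theorem \ref{T2}]
Apply Proposition \ref{P-ST} to $p/\alpha$ and $q/\alpha$, with period $L\sqrt{U/(2\alpha)}$. Set
\begin{equation}\label{LIFT}
m(x,t)=\alpha M\Big(x_1\sqrt{\tfrac U{2\alpha}},\ \tfrac{Ut}2\Big),\qquad
u(x,t)=\tfrac U2\,V\Big(x_1\sqrt{\tfrac U{2\alpha}},\ \tfrac{Ut}2\Big)+g(m).
\end{equation}
This pair solves \eqref{LLB} on $\mathbb T^n_L$. Since $|m|\le2R$, condition \eqref{UN} gives $|u|\le U$. The state $q$ is reached in a time at most $2C\,\Theta_\alpha(p,q)/U$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T1}]
\textbf{Step I: Approximation of the data.} Take a competitor $y$ in the definition of $\mathcal D$ with $\Theta_\alpha(m_0,y)\le\frac32\mathcal D$. Replace it by $y+\kappa(m_\Omega-y)/\max\{1,|m_\Omega-y|\}$, with $\kappa>0$ small. As $\Theta_\alpha$ is uniformly continuous on bounded sets, $Y=y/\alpha$ then satisfies
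\[
\|\alpha Y-m_\Omega\|<\delta,\qquad\Theta_1(M_0,Y)\le2\mathcal D\quad\text{a.e.}
\]
Let $\zeta>0$. By Lusin's theorem, there is a compact set of nearly full measure on which $Y$ is continuous, $|Y|\le\|Y\|_{L^\infty}$ and $\Theta_1(M_0,Y)\le2\mathcal D$. From a fine grid, keep the open cubes $Q_i\subset\Omega$ that meet this set. Let $(p_i,q_i)$ be the value of $(M_0,Y)$ at a point of the intersection. For a suitable compact set, grid and cut-off functions $\varphi_i\in C_c^\infty(Q_i;[0,1])$, we have
\begin{equation}\label{APX}
\int_\Omega\Big(1-\sum_i\varphi_i\Big)+\sum_i\int_\Omega\varphi_i\big(|M_0-p_i|^2+|Y-q_i|^2\big)\le\zeta .
\end{equation}

\noindent\textbf{Step II: The field.} Proposition \ref{P-ST} gives a path from $p_i$ to $q_i$. Extend it by the constant $q_i$, with zero field, up to the common time $S=2C\mathcal D$. Evaluate this path and its field at $(x_1/\sqrt\mu,t)$, and call the results $M_i$ and $V_i$. They satisfy the differential equation in \eqref{FAST}, and
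\[
|M_i|+\sqrt\mu\,|\nabla M_i|\le\Gamma,
\]
where $\Gamma$ depends only on $\|M_0\|_{L^\infty}$ and $\|Y\|_{L^\infty}$. In particular, $\Gamma$ does not depend on $\zeta$. Define $u(x,t)=UV_i(x,Ut)$ for $x\in Q_i$, and $u=0$ elsewhere. Then $|u|\le U$.

\noindent\textbf{Step III: Stability.} Let $m$ be any solution for this field, and let $M$ be its rescaling. On $Q_i$ we have $V=V_i+O(\mu)$, so $w=M-M_i$ satisfies
\[
w_t=\mu\operatorname{div}\big(\nabla w+M\times\nabla w+w\times\nabla M_i\big)+w\times V_i+O(\mu).
\]
Test this equation with $\varphi_iw$. The terms containing $\nabla\varphi_i$ are $O(\sqrt\mu)$ by \eqref{AP}, and $(M\times\partial_jw)\cdot\partial_jw=0$. Hence
\[
\frac12\frac d{dt}\int\varphi_i|w|^2\le\int\varphi_i\big(-\mu|\nabla w|^2+\Gamma\sqrt\mu\,|w||\nabla w|\big)+O(\sqrt\mu)
\le\frac{\Gamma^2}4\int\varphi_i|w|^2+O(\sqrt\mu).
\]
By Gronwall's inequality,
\[
\limsup_{\mu\to0}\int\varphi_i|M(S)-q_i|^2\le e^{\Gamma^2S/2}\int\varphi_i|M_0-p_i|^2 .
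\]
Sum over $i$, and use \eqref{APX} and the boundedness of $M$ and $Y$. This gives
\[
\limsup_{\mu\to0}\|M(S)-Y\|^2\le C'\zeta,
\]
with $C'$ independent of $\zeta$. If $\zeta$ is small enough, then $\|m(S/U)-m_\Omega\|<\delta$ for all large $U$. Thus $UT^*\le2C\mathcal D$ for all large $U$.
\end{proof}

\section{Comparison with the Macrospin}\label{S5}

\begin{proof}[Proof of Theorem \ref{T3}]
A macrospin can run along the segment from $p$ to $q$ at speed $\alpha U/2$, since the required field $g(m)+(\alpha+m\times)^{-1}\dot m$ has length at most $U$. Hence $\Tm\le4R/(\alpha U)$. The infimum $\Tm$ is attained by weak-$*$ compactness, because the macrospin equation is affine in $u$ and its trajectories are bounded.

Let $(m,u)$ be an admissible pair that reaches the target set at a time $T\le\Tm$. Then $|m|\le5R\le U/2$ by Lemma \ref{L-EX}. Denote spatial means by a bar, and put
\[
w=m-\overline m,\qquad v=u-\overline u,\qquad d(t)=U-|\overline u(t)|\ge0 .
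\]
Any nonuniformity of the field reduces its mean, in the sense that
\begin{equation}\label{DEF}
\|v\|^2\le U^2-|\overline u|^2\le2Ud .
\end{equation}

\noindent\textbf{Step I: The fluctuation.} Test \eqref{LLB} with $w$. The term $m\times\Delta m$ has mean zero and is orthogonal to $m$, so it does not contribute. Also, $g$ is monotone and $w\cdot(m\times u)=w\cdot(\overline m\times u)$. Therefore
\[
\frac12\frac d{dt}\|w\|^2\le-\alpha\lambda_1\|w\|^2+(\alpha+5R)\|w\|\|v\| .
\]
Since $w(0)=0$, integration in time and \eqref{SM} give
\begin{equation}\label{FL}
\int_0^T\|w\|^2dt\le\kappa^2\int_0^T\|v\|^2dt,\qquad\kappa=\frac{\alpha+5R}{\alpha\lambda_1}\le\frac\alpha{32U}.
\end{equation}

\noindent\textbf{Step II: The mean.} Averaging \eqref{LLB} gives
\[
\overline m'=(\alpha+\overline m\times)\big(\overline u-g(\overline m)+z\big),\qquad
(\alpha+\overline m\times)z=\overline{w\times v}-\alpha\big(\overline{g(m)}-g(\overline m)\big).
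\]
Since $|D^2g(y)[w,w]|\le6|y||w|^2$, we have $|z|\le\alpha^{-1}\|w\|\|v\|+15R\|w\|^2$. By \eqref{FL} and \eqref{DEF},
\begin{equation}\label{ERR}
\int_0^T|z|\,dt\le\Big(\frac\kappa\alpha+15R\kappa^2\Big)\int_0^T\|v\|^2dt\le\frac1{16U}\int_0^T\|v\|^2dt\le\frac18\int_0^Td\,dt .
\end{equation}

\noindent\textbf{Step III: A change of time.} Define
\[
f=1-\frac d{2U}+\frac{2|z|}U\ge\frac12,\qquad
\widetilde u=\frac{\overline u+z+(f-1)g(\overline m)}f .
\]
As $|g(\overline m)|\le U/2$, we have $f|\widetilde u|\le U-\frac34d+2|z|\le fU$. Moreover,
\[
\overline m'=f\,(\alpha+\overline m\times)\big(\widetilde u-g(\overline m)\big).
\]
In the new time $\int_0^tf$, the mean $\overline m$ is thus a macrospin trajectory with an admissible field. It reaches the target set, because $|\overline m(T)-q|\le\|m(T)-q\|\le\delta$. By \eqref{ERR},
\[
\Tm\le\int_0^Tf\,dt\le T-\frac1{4U}\int_0^Td\,dt .
\]
Hence $T=\Tm$ and $d=0$ almost everywhere. Then $v=0$ by \eqref{DEF}, $w=0$ by \eqref{FL}, and $|u|=U$.
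\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
A macrospin satisfies $|m|'\ge-\alpha(U+|m|+|m|^3)$, with equality for $u=-Up$ until $m$ vanishes. This gives the formula for $\Tm$.

Put $\ell=\log\frac{1+\alpha}{\alpha+\delta}$. Then $\ell\ge\log2$ and $\ell\asymp\log\frac1{\alpha+\delta}$. Also $(1-\delta)/\alpha\ge e^\ell-1\ge\sqrt\ell$. It follows that
\[
\Theta_\alpha(p,q)\ge\sqrt\ell\quad\text{for }|q|\le\delta,\qquad\Theta_\alpha(p,\delta p)\le1+\sqrt\ell .
\]
If $\|y\|\le\delta$, then $|y|\le\delta$ on a set of positive measure. So $\mathcal D\asymp\sqrt\ell$, and (i) follows from Theorem \ref{T1}. Case (ii) follows from Theorem \ref{T2}, since $\sqrt\alpha\,(1+\ell)^{3/4}\to0$ as $\alpha\to0$.
\end{proof}

\begin{Rem}\label{R-SH}
Let $\Omega=\mathbb T_L^n$, $|p|=1$, $q=p/2$, $\delta=0$ and $U\ge260$. Then $T^*<\Tm$ whenever
\[
\frac U{2\alpha}\le\lambda_1\le\frac U{96\alpha^2}.
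\]
To see this, use cones with $K^2=2\alpha\lambda_1/U\ge1$. Increase $\pi/2-h$ from $0$ to $1/(2K^2)$ at speed $1/2$, hold it there, and return at the same speed. By \eqref{CONE}, $|V|\le1$. The loss during opening and closing is at most $1/2$, and the loss rate while holding is at least $1/(8K^2)$. So the loss $\log2$ is achieved in a time at most $8K^2$. The scaling \eqref{LIFT} gives $T^*\le32\alpha\lambda_1/U^2\le1/(3\alpha U)$, whereas $\Tm\ge1/(2\alpha(U+2))$.
\end{Rem}

\section{Conclusion and Future Works}\label{S6}

In strong fields, the three elementary operations on an LLB magnet have different costs. For a unit magnetization and weak damping, reversal takes a time of order $1/U$, creation takes a time of order $1/(\alpha U)$, and erasure to a tolerance $0<\delta\le\alpha$ takes a time of order $\sqrt{\log(1/\alpha)}/U$. Uniform fields attain the first two orders but not the third. In small samples the gain from spin waves disappears entirely.

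Three questions remain open here. First, we have not shown that $UT^*$ converges as $U\to\infty$, and our constants are far from optimal. Second, the upper bound at fixed amplitude is proved only on tori. It would be interesting to know whether it holds on a fixed Neumann domain as $\alpha\to0$. Third, our fields oscillate rapidly in time, and in space on lengths of order $\sqrt{\alpha/U}$ and below. The lower bounds apply to every smaller class of fields, such as those generated by finitely many coils \cite{PS2}, but the minimal time in such a class may be much longer.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{L-EX}]
As in \cite{Le}, let $m_j$ be the Galerkin approximations built on the eigenfunctions of $-\Delta$. Test their equation with $m_j$ and with $-\Delta m_j$. Since $Dg\ge0$ and $m\times g(m)=0$, we obtain
\[
\frac12\frac d{dt}\|m_j\|^2\le\alpha U\|m_j\|,\qquad
\frac12\frac d{dt}\|\nabla m_j\|^2+\alpha\|\Delta m_j\|^2\le U(\alpha+\|m_j\|)\|\Delta m_j\| .
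\]
So $m_j$ is bounded in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$. By Agmon's inequality it is bounded in $L^4(0,T;L^\infty)$, and hence $\partial_tm_j$ is bounded in $L^{4/3}(0,T;L^2)$. By the Aubin-Lions-Simon lemma, a subsequence converges strongly in $L^2(0,T;L^\infty)\cap C([0,T];L^2)$. The limit $m$ lies in $L^2(0,T;H^2)\cap W^{1,4/3}(0,T;L^2)$ and satisfies \eqref{LLB} almost everywhere.

Now let $m$ be any function in this class that satisfies \eqref{LLB}. Put $A(t)=\|m_0\|_{L^\infty}+\alpha Ut$, and test the equation with $(|m|-A)_+\,m/|m|$. This is the gradient in $m$ of the convex $C^{1,1}$ function $\frac12(|m|-A)_+^2$. The cross products vanish pointwise, and the terms $\alpha\Delta m$ and $-\alpha g(m)$ give nonpositive contributions. Therefore
\[
\frac12\frac d{dt}\int_\Omega(|m|-A)_+^2\le\int_\Omega(|m|-A)_+\,(\alpha U-A')=0 ,
\]
and $|m|\le A$. The equation then shows that $m_t\in L^2(0,T;L^2)$.
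\end{proof}

\end{document}
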